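# Bound-Consistent Spread Constraint with a Variable Mean

Claude

*Autonomous unpublished manuscript*

### Integer filtering in the time of one sort

**Abstract** The `spread` constraint fixes the sum of $n$ integer variables and bounds their variance from above. Schaus and Régin compute the exact integer bounds of these variables in $\mathcal O(n^2)$ time. We let the sum be a variable as well, and compute the exact integer bounds of the $n$ variables, of their sum and of the variance bound. The algorithm sorts the $2n$ domain bounds and then uses $\mathcal O(n)$ arithmetic operations, counting integer division and integer square root as single operations. As usual for bound-consistency, supports are taken in the interval hulls of the domains. We also prove that every value between the new bounds of one of the $n$ variables has such a support. Finally, integer sorting reduces in linear time to this filtering problem, even with a fixed sum. The algorithm is therefore optimal in this model of computation, up to the cost of sorting.

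**Keywords** Global Constraint · Bound-Consistency · Variance · Load Balancing

## 1 Introduction

A common way to ask for a fair solution is to limit the variance of the loads given to the participants. The total load is sometimes known in advance. It is unknown when, for instance, the duration of a task depends on who performs it. The `spread` constraint of Pesant and Régin [6] was designed for both situations, but exact integer filtering is much better understood in the first.

- *Fixed mean.* The algorithms of [6,7] treat the domains as continuous intervals. Schaus and Régin [8] obtain bound-consistency over the integers, in $\mathcal O(n\log n)$ time for the sum of squares and $\mathcal O(n^2)$ time for the variables. They note that binary search speeds up the continuous part of their algorithm. Their integer correction can still take linear time per variable. Monette et al. [3] give a generic integer propagator for pairs of separable sums, which covers this case too.
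- *Variable mean.* The variance is no longer separable. Loong, Ku and Beck [2] repair an extension sketched in earlier work and obtain bound-consistency for the continuous relaxation. Ek et al. [1] give a log-linear propagator, with explanations, for the lower bound of the variance.

Pesant [5] achieves domain consistency for dispersion constraints by dynamic programming, in a time that grows with the magnitude of the values. We know of no earlier polynomial-time algorithm for integer bound-consistency with a variable mean.

*Contributions* We strengthen the main result of [8] in three ways.

1. The sum may be a variable. All integer bounds, including those of the sum, are still computed exactly.
2. The running time is that of one sort plus $\mathcal O(n)$. It is thus $\mathcal O(n\log n)$ in general, and $\mathcal O(n)$ when the bounds lie in a range of size polynomial in $n$.
3. The sort cannot be avoided: one call to any exact filter, even for a fixed sum, suffices to sort integers.

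We reuse the centered assignments of [6,8], together with the idea of raising one variable while the others stay centered. The new ingredients are a single path that serves all variables at once, and a proof that each integer bound is found within one unit cell of this path.

*Organization* Section 2 defines the problem and states the main theorem. Section 3 develops the algorithm and proves the theorem. Section 4 gives the reduction from sorting.

## 2 Definition

*Preliminaries:* Sums range over $[1..n]$ unless stated otherwise, with $n\ge2$. We write $[a..b]$ for an integer interval, $[a,b]$ for a real interval, and $\mathbf 1_i$ for the $i$-th unit vector. For $\mathbf x\in\mathbb R^n$ let

$$V(\mathbf x)=n\sum_j x_j^2-\Big(\sum_j x_j\Big)^2=\sum_{j<k}(x_j-x_k)^2 .$$

This convex function is $n^2$ times the variance of $\mathbf x$.

**Definition 1** For integer variables $\mathbf X=(X_1,\dots,X_n)$, $S$ and $\Delta$, the constraint $\texttt{vspread}(\mathbf X,S,\Delta)$ holds if and only if $\sum_j X_j=S$ and $V(\mathbf X)\le\Delta$.

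The constraint of [8] is $\sum_j X_j=s$ and $\sum_j X_j^2\le\Delta'$. It is the special case $S=s$, $\Delta=n\Delta'-s^2$.

Let $l_j$ and $u_j$ be the bounds of $X_j$, and set

$$a=\max\Big\{S^{\min},\sum_j l_j\Big\},\qquad b=\min\Big\{S^{\max},\sum_j u_j\Big\},\qquad D=\Delta^{\max}.$$

We assume that $a\le b$ and that $l_j<u_j$ for some $j$, the other cases being trivial. Let

$$P=\Big\{\mathbf x\in\mathbb R^n:\ l_j\le x_j\le u_j\text{ for all }j,\quad a\le\sum_j x_j\le b\Big\}.$$

**Definition 2** A *support* is an integer point $\mathbf x\in P$ with $V(\mathbf x)\le D$. The *filtering problem* is to decide whether a support exists and, if so, to compute over all supports:

- the minimum $\underline\Delta$ of $V(\mathbf x)$;
- the minimum $\underline S$ and the maximum $\overline S$ of $\sum_j x_j$;
- the minimum $\underline X_i$ and the maximum $\overline X_i$ of $x_i$, for every $i$.

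Tightening the bounds to these values loses no support. On interval domains it therefore establishes $\mathbb Z$-bound-consistency in the sense of [8]: each bound of each variable extends to an integer solution within the bounds of the others. If a new bound falls into a hole of a domain, the solver moves it further and calls the propagator again. Our running times, like those of [8], are for one call.

The next example shows that neither the continuous relaxation nor the fixed-mean filter at the extreme sums solves this problem.

*Example 1* Take the domains $[1..3]$, $[2..6]$, $[2..6]$, $[3..9]$, an unrestricted sum and $D=18$. The real vector $(3,4.5,4.5,6)$ has $V=18$, but every integer vector with $x_4=6$ has $V\ge19$.

Now take the domains $[1..3]$, $[2..9]$, $[3..12]$, with $S\in[10..20]$ and $D=55$. The extreme supported sums are $10$ and $19$. At these two sums the largest supported values of $X_3$ are $6$ and $8$. Yet $(3,6,9)$ is a support.

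Let $M\ge1$ bound the absolute values of the input. We charge unit time for addition, subtraction, multiplication, comparison, integer division and integer square root, on integers of $\mathcal O(\log(nM))$ bits. The algorithm of [8] also treats divisions and square roots as single operations.

**Theorem 1** *Given the $2n$ bounds $l_j,u_j$ in sorted order, the filtering problem can be solved in $\mathcal O(n)$ time. Moreover, if a support exists, then for every $i$ and every $t\in[\underline X_i..\overline X_i]$ there is a support with $x_i=t$.*

On interval domains, the variables $X_i$ thus become domain consistent. The same is not true of $S$: when $D=0$, only multiples of $n$ can be supported sums.

## 3 Filtering for Spread

We first recall centered assignments and introduce the path. We then filter $\Delta$ and $S$, and finally $\mathbf X$.

**Definition 3** Consider a box $\prod_j[l_j,u_j]$, where $u_j=+\infty$ is allowed. Its *centered assignment* of *level* $\nu\in\mathbb R$ is the vector $\mathbf c(\nu)$ given by $c_j(\nu)=\min\{u_j,\max\{l_j,\nu\}\}$. We write

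$$\operatorname{sum}(\nu)=\sum_j c_j(\nu),\qquad \operatorname{sq}(\nu)=\sum_j c_j(\nu)^2 .$$

If $v$ and all finite bounds are integers, *cell $v$* is the set of integer vectors with $x_j\in\{c_j(v),c_j(v+1)\}$ for all $j$.

Let $m(v)$ be the number of indices with $l_j\le v<u_j$. A vector of cell $v$ is obtained from $\mathbf c(v)$ by raising any $k\in[0..m(v)]$ of these entries from $v$ to $v+1$. Its sum is $\operatorname{sum}(v)+k$, and its value of $V$ is

$$n\big(\operatorname{sq}(v)+k(2v+1)\big)-\big(\operatorname{sum}(v)+k\big)^2. \tag{1}$$

**Lemma 1 ([6,8])** *(i) The vector $\mathbf c(\nu)$ minimizes $V$ among the real vectors of the box with the same sum. (ii) Every vector of a cell minimizes $V$ among the integer vectors of the box with the same sum.*

*Proof* For a fixed sum and any real $w$, $V(\mathbf x)$ differs from $n\sum_j(x_j-w)^2$ by a constant. The vector $\mathbf c(\nu)$ minimizes every term for $w=\nu$. A vector of cell $v$ minimizes every term over the integers for $w=v+\frac12$. □

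Let $w^-=\min_j l_j$ and $w^+=\max_j u_j$, so that $w^-\le a/n\le b/n\le w^+$.

**Definition 4** The *path* $\Gamma$ is the oriented polygonal line in the $(\nu,\sigma)$-plane

$$(w^+,a)\ \to\ (a/n,a)\ \to\ (b/n,b)\ \to\ (w^-,b).$$

The coordinate $\nu$ is a level and $\sigma$ is a sum. On the first leg the sum is held at its lower bound. On the second the level equals the mean. On the third the sum is held at its upper bound.

*Property 1* The points $p=(\nu,\sigma)$ of $\Gamma$ satisfy the following.

- (a) $(n\nu-\sigma)(\tau-\sigma)\ge0$ for all $\tau\in[a,b]$.
- (b) If $\nu$ is an integer, so is $\sigma$.
- (c) For every $J\subseteq[1..n]$, the quantity $\sigma-\sum_{j\in J}c_j(\nu)$ is continuous and non-decreasing along $\Gamma$.

*Proof* The three legs satisfy $\sigma=a\le n\nu$, $\sigma=n\nu$ and $\sigma=b\ge n\nu$, respectively. This gives (a) and (b). On the outer legs $\sigma$ is constant and $\nu$ decreases. On the middle leg $\sigma$ grows $n$ times as fast as $\nu$, and no $c_j$ grows faster than $\nu$. This gives (c). □

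We shall use the same path with several boxes, so the next lemma is stated for an arbitrary one.

**Lemma 2** *Let $(\nu,\sigma)\in\Gamma$. Take any box whose centered assignment $\mathbf c(\nu)$ has sum $\sigma$, and let $P'$ be the set of its points with sum in $[a,b]$.*

*(i) The vector $\mathbf c(\nu)$ minimizes $V$ over $P'$.*

*(ii) Suppose the finite bounds of the box are integers, and let $v$ be an integer with $v\le\nu\le v+1$. For every integer $\mathbf x\in P'$, cell $v$ contains a vector $\mathbf y\in P'$ with $V(\mathbf y)\le V(\mathbf x)$.*

*Proof* (i) Write $\mathbf c=\mathbf c(\nu)$. The $j$-th partial derivative of $V$ at $\mathbf c$ is $2n(c_j-\nu)+2(n\nu-\sigma)$. By convexity, every $\mathbf x\in P'$ satisfies

$$V(\mathbf x)-V(\mathbf c)\ \ge\ 2n\sum_j(c_j-\nu)(x_j-c_j)+2(n\nu-\sigma)\Big(\sum_jx_j-\sigma\Big).$$

Each product $(c_j-\nu)(x_j-c_j)$ is nonnegative, because $c_j>\nu$ forces $c_j=l_j$ and $c_j<\nu$ forces $c_j=u_j$. The last term is nonnegative by Property 1(a).

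(ii) If the sum of $\mathbf x$ lies in $[\operatorname{sum}(v),\operatorname{sum}(v+1)]$, apply Lemma 1(ii). Suppose it exceeds $\operatorname{sum}(v+1)$. The segment from $\mathbf c$ to $\mathbf x$ then contains a point $\mathbf z\in P'$ of sum $\operatorname{sum}(v+1)$. Convexity and (i) give $V(\mathbf z)\le V(\mathbf x)$. By Lemma 1(i), we can take $\mathbf y=\mathbf c(v+1)$. If the sum of $\mathbf x$ is below $\operatorname{sum}(v)$, the same argument gives $\mathbf y=\mathbf c(v)$. □

The algorithms rely on two elementary tools.

*Intervals and pieces.* As in [6,8], let $I$ range over the intervals between consecutive distinct bounds. On each of them,

$$\operatorname{sum}(\nu)=es(I)+m(I)\,\nu,\qquad \operatorname{sq}(\nu)=es_{(2)}(I)+m(I)\,\nu^2 .$$

Here $m(I)$ counts the indices with $I\subseteq[l_j,u_j]$, and $es(I)$ and $es_{(2)}(I)$ are the constant contributions of the other indices. One scan of the sorted bounds computes all these integers in $\mathcal O(n)$ time.

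For $\nu\in I$, the *cell of $\nu$* is $v=\min\{\lfloor\nu\rfloor,\max(I)-1\}$. It satisfies $\nu\in[v,v+1]\subseteq I$, so $\operatorname{sum}(v)$, $\operatorname{sq}(v)$ and $m(v)$ are available in constant time. Cutting $\Gamma$ at its corners and wherever $\nu$ is a bound gives $\mathcal O(n)$ *pieces*, each lying over one interval $I$.

*Quadratic steps.* Let $f$ be an integer polynomial of degree at most two. Within a bounded interval with rational endpoints, the set $\{f\le0\}$ is a union of at most two closed intervals. Their endpoints have the form $(\alpha\pm\sqrt\beta)/\gamma$ with integers $\alpha$, $\beta\ge0$ and $\gamma>0$. Such numbers are compared with rationals by squaring, and rounded by

$$\Big\lfloor\frac{\alpha+\sqrt\beta}{\gamma}\Big\rfloor=\Big\lfloor\frac{\alpha+\lfloor\sqrt\beta\rfloor}{\gamma}\Big\rfloor,\qquad \Big\lfloor\frac{\alpha-\sqrt\beta}{\gamma}\Big\rfloor=\Big\lfloor\frac{\alpha-\lceil\sqrt\beta\rceil}{\gamma}\Big\rfloor .$$

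In constant time we can therefore test whether the set is empty, find the floors of its extreme points, and find its largest integer if it has one. We call this a *quadratic step*.

### 3.1 Filtering of $\Delta$ and $S$

For $p=(\nu,\sigma)\in\Gamma$, define the *excess* $d(p)=\sigma-\operatorname{sum}(\nu)$. By Property 1(c), it is continuous and non-decreasing. It starts at $a-\sum_j u_j\le0$ and ends at $b-\sum_j l_j\ge0$.

Let $p_0=(\nu_0,\sigma_0)$ be the first point with zero excess, and let $\Gamma^+$ be the part of $\Gamma$ from $p_0$ onwards. The excess is affine on each piece, so $p_0$ is rational and is found by one scan.

By Lemma 2(ii), the minimum of $V$ over the integer points of $P$ is attained in the cell of $\nu_0$. Expression (1) is concave in $k$. It is therefore enough to evaluate it at the smallest and the largest $k$ that give a sum in $[a,b]$. This yields $\underline\Delta$, or shows that there is no support.

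From now on we assume that a support exists.

**Lemma 3** *Let $\nu^*$ be the largest level in $[w^-,w^+]$ such that $\mathbf c(\nu^*)\in P$ and $V(\mathbf c(\nu^*))\le D$. The cell $v$ of $\nu^*$ contains a support of sum $\overline S$.*

*Proof* Let $\mathbf x$ be a support of sum $\overline S$. By Lemma 1(i), a centered assignment of that sum lies in $P$ and has $V\le D$. Hence $\nu^*$ exists, and $\overline S\le\operatorname{sum}(\nu^*)\le\operatorname{sum}(v+1)$.

Suppose that $\overline S<\operatorname{sum}(v)$. The segment from $\mathbf x$ to $\mathbf c(\nu^*)$ then contains a point of $P$ with sum $\operatorname{sum}(v)$ and $V\le D$. By Lemma 1(i), $\mathbf c(v)$ is a support whose sum exceeds $\overline S$, a contradiction. Thus $\overline S\in[\operatorname{sum}(v),\operatorname{sum}(v+1)]$, and Lemma 1(ii) applies. □

Algorithm 1 collects these observations and runs in $\mathcal O(n)$ time.

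> **Algorithm 1:** Filtering of $\Delta$ and of the upper bound of $S$
>
> **Data:** the intervals $I$ with $m(I)$, $es(I)$, $es_{(2)}(I)$.
> **Result:** $\underline\Delta$ and $\overline S$, or failure.
>
> 1. Scan the pieces of $\Gamma$ to find $p_0$.
> 2. In the cell of $\nu_0$, evaluate (1) at the two extreme $k$ giving a sum in $[a,b]$. Let $\underline\Delta$ be the smaller value. Fail if $\underline\Delta>D$.
> 3. Scan the intervals from right to left, with one quadratic step each, to find the cell $v$ of $\nu^*$.
> 4. By a quadratic step, find the largest $k\in[0..m(v)]$ such that $\operatorname{sum}(v)+k\in[a,b]$ and (1) is at most $D$. Set $\overline S=\operatorname{sum}(v)+k$.

*Example 2* In the second instance of Example 1, $\operatorname{sum}(\nu)=3+2\nu$ on $[3,9]$. We find $p_0=(3.5,10)$, and cell $3$ gives $\underline\Delta=2$. On this interval $V(\mathbf c(\nu))=2(\nu-3)^2$, so $\nu^*\approx8.24$. In cell $8$, the vector $(3,8,8)$ has $V=50$ and the vector $(3,8,9)$ has $V=62$. Hence $\overline S=19$.

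### 3.2 Filtering of $\mathbf X$

We describe the computation of the upper bounds. The lower bounds of $\mathbf X$ and $S$ follow by negating these variables, which leaves $V$ unchanged.

#### 3.2.1 The supported values form an interval

The least value of $V$ over integer vectors is not a convex function of their sum. It is, however, a convex function of any one entry. The proof combines two exchanges familiar from discrete convex analysis [4], those of M-convex and of L-convex functions.

**Theorem 2** *Fix $i$, and let $h(t)$ be the minimum of $V$ over the integer points of $P$ with $x_i=t$. The function $h$ is finite on an integer interval, and on this interval*

$$2h(t+1)\le h(t)+h(t+2).$$

*In particular, the supported values of $X_i$ form an integer interval.*

*Proof* The value $h(t)$ is finite exactly when $l_i\le t\le u_i$ and $[a-t,b-t]$ meets $[\sum_{j\ne i}l_j,\sum_{j\ne i}u_j]$. These conditions define an interval.

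Let $\mathbf x$ attain $h(t)$, let $\mathbf y$ attain $h(t+2)$, and put $\boldsymbol\delta=\mathbf y-\mathbf x$. The symmetric bilinear form associated with $V$ is

$$\langle\mathbf f,\mathbf g\rangle=\sum_{j<k}(f_j-f_k)(g_j-g_k)=n\sum_jf_jg_j-\Big(\sum_jf_j\Big)\Big(\sum_jg_j\Big).$$

For every vector $\mathbf e$,

$$V(\mathbf x+\mathbf e)+V(\mathbf y-\mathbf e)=V(\mathbf x)+V(\mathbf y)-2\langle\mathbf e,\boldsymbol\delta-\mathbf e\rangle .$$

It suffices to find an integer vector $\mathbf e$ with $e_i=1$ such that $\mathbf x+\mathbf e$ and $\mathbf y-\mathbf e$ lie in $P$ and $\langle\mathbf e,\boldsymbol\delta-\mathbf e\rangle\ge0$. In both cases below, the two new vectors lie entrywise between $\mathbf x$ and $\mathbf y$, hence in the box.

- Suppose $\delta_j<0$ for some $j$. Take $\mathbf e=\mathbf 1_i-\mathbf 1_j$. Both sums are unchanged, and $\langle\mathbf e,\boldsymbol\delta-\mathbf e\rangle=-n\delta_j>0$.
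- Suppose $\delta_j\ge0$ for all $j$. Take $e_j=\min\{\delta_j,1\}$. Both new sums lie between the two old ones. Moreover, $e_j$ and $\delta_j-e_j$ are both non-decreasing functions of $\delta_j$. Every term in the first expression for $\langle\mathbf e,\boldsymbol\delta-\mathbf e\rangle$ is therefore nonnegative. □

#### 3.2.2 Locating the upper bound on the path

*We now replace $b$ by $\overline S$*, and recompute $\Gamma$ and $p_0$. The set of supports does not change, and one of them now has sum $b$. Let $\hat\nu$ be the largest level in $[w^-,w^+]$ with $\operatorname{sum}(\hat\nu)=b$, and let $\hat v=\lceil\hat\nu\rceil$. One scan of the intervals finds it.

**Lemma 4** *For every $i$ there is a support with $x_i=c_i(\hat v)$. Every point of $\Gamma^+$ has level at most $\hat v$.*

*Proof* By Lemma 1(ii), every vector of sum $b$ in cell $\hat v-1$ is a support. If $\hat\nu$ is an integer, $\mathbf c(\hat v)$ is such a vector.

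Otherwise, the maximality of $\hat\nu$ shows that the affine function $\operatorname{sum}$ is strictly increasing on $[\hat v-1,\hat v]$. Hence $b>\operatorname{sum}(\hat v-1)$, and at least one entry is raised. If $c_i(\hat v)\ne c_i(\hat v-1)$, we choose entry $i$ among those raised.

Finally, on $\Gamma^+$ we have $\operatorname{sum}(\nu)\le\sigma\le b$, so $\nu\le\hat\nu$. □

If $u_i\le\hat v$, Lemma 4 gives $\overline X_i=u_i$. We call the other indices *open*.

For an open index $i$, let $P_i$ be $P$ without the inequality $x_i\le u_i$. Let $T_i$ be the largest value of $x_i$ over the integer points of $P_i$ with $V\le D$. Since $x_i$ is bounded on $P_i$, this set is also obtained by replacing $u_i$ with a large integer, and Theorem 2 applies to it. The resulting interval of values contains both $T_i$ and $c_i(\hat v)\le u_i$. Therefore

$$\overline X_i=\min\{u_i,T_i\}. \tag{2}$$

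For $p=(\nu,\sigma)\in\Gamma^+$, give the whole excess to entry $i$:

$$\mathbf x^i(p)=\mathbf c(\nu)+d(p)\,\mathbf 1_i .$$

This vector has sum $\sigma$ and belongs to $P_i$. Its $i$-th entry is $t_i(p)=\sigma-\sum_{j\ne i}c_j(\nu)$, which is continuous and non-decreasing along $\Gamma^+$ by Property 1(c).

Since $\nu\le\hat v<u_i$, we have $c_i(\nu)=\max\{l_i,\nu\}$. Hence $V(\mathbf x^i(p))=\Phi(p,l_i)$, where

$$\Phi(p,\ell)=n\Big(\operatorname{sq}(\nu)+2\max\{\ell,\nu\}\,d(p)+d(p)^2\Big)-\sigma^2 . \tag{3}$$

The open indices thus differ only through the parameter $l_i$.

**Lemma 5** *Let $i$ be open and let $p\in\Gamma^+$.*

*(i) The vector $\mathbf x^i(p)$ minimizes $V$ over the real points of $P_i$ with $x_i=t_i(p)$.*

*(ii) We have $\Phi(p_0,l_i)\le D$, and $\Phi(\cdot,l_i)$ is non-decreasing along $\Gamma^+$.*

*(iii) The function $\Phi(p,\cdot)$ is non-decreasing.*

*Proof* (i) Apply Lemma 2(i) to the box whose $i$-th interval is the single point $t_i(p)$. Its centered assignment of level $\nu$ is $\mathbf x^i(p)$.

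(ii) Since $\nu_0<u_i$, the vector $\mathbf x^i(p_0)=\mathbf c(\nu_0)$ remains centered when $u_i$ is replaced by $+\infty$. By Lemma 2(i), it minimizes $V$ over all of $P_i$. In particular, its value is at most $D$.

Let $p'$ come after $p$. The segment from $\mathbf x^i(p_0)$ to $\mathbf x^i(p')$ contains a point $\mathbf z\in P_i$ with $z_i=t_i(p)$. By (i) and convexity,

$$\Phi(p,l_i)\le V(\mathbf z)\le\max\{\Phi(p_0,l_i),\Phi(p',l_i)\}=\Phi(p',l_i).$$

(iii) This follows from (3), since $d(p)\ge0$. □

Let $p_i=(\nu_i,\sigma_i)$ be the last point of $\Gamma^+$ with $\Phi(p_i,l_i)\le D$. The value $t_i(p_i)$ need not round down to $T_i$. The next theorem shows that the level $\nu_i$ nevertheless identifies the right cell.

**Theorem 3** *Let $i$ be open, and let $v$ be an integer with $v\le\nu_i\le v+1$. There is an integer point $\mathbf x\in P_i$ with $V(\mathbf x)\le D$, $x_i=T_i$ and $x_j\in\{c_j(v),c_j(v+1)\}$ for all $j\ne i$.*

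*Proof* By Lemma 4,

$$t_i(p_0)=c_i(\nu_0)\le c_i(\hat v)\le T_i\le b-\sum_{j\ne i}l_j .$$

The right-hand side is the value of $t_i$ at the end of the path. By continuity, there is a last point $p'\in\Gamma^+$ with $t_i(p')=T_i$. Lemma 5(i) gives $\Phi(p',l_i)\le D$, so $p'$ does not come after $p_i$.

We claim that the level of $p'$ lies in $[v,v+1]$. This is clear if $p'=p_i$. Otherwise, consider the arc from $p'$, excluded, to $p_i$, included. Every point $p$ of this arc has $t_i(p)>T_i$ and, by Lemma 5(ii), $V(\mathbf x^i(p))\le D$.

If such a point had an integer level, Property 1(b) would make $\mathbf x^i(p)$ an integer vector. This would contradict the definition of $T_i$. The level therefore takes no integer value on the arc. As the arc is connected and contains $p_i$, the level stays strictly between $v$ and $v+1$. The claim follows by continuity.

Now apply Lemma 2(ii) at $p'$, to the box whose $i$-th interval is $\{T_i\}$ and to an integer point attaining $T_i$. □

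#### 3.2.3 Algorithm to compute $\overline X_i$

It remains to search the cell given by Theorem 3. Remove the contribution of entry $i$ by setting

$$s'=\operatorname{sum}(v)-c_i(v),\qquad q'=\operatorname{sq}(v)-c_i(v)^2,\qquad m'=m(v)-\big(c_i(v+1)-c_i(v)\big).$$

By Theorem 3, $T_i$ is the largest integer $t$ for which some integer $k$ satisfies

$$t\ge l_i,\qquad 0\le k\le m',\qquad a\le t+s'+k\le b,$$

$$n\big(t^2+q'+k(2v+1)\big)-(t+s'+k)^2\le D. \tag{4}$$

For fixed $t$, the left side of (4) is concave in $k$. We may thus take $k$ at an end of its admissible range, so that

$$k\in\{\,0,\ \ m',\ \ a-s'-t,\ \ b-s'-t\,\}.$$

Each of these four substitutions turns the linear conditions into a bounded interval for $t$, and turns (4) into a quadratic inequality in $t$. Four quadratic steps therefore give $T_i$. We denote this constant-time procedure by $\operatorname{searchCell}(i,v)$.

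Algorithm 2 finds the cells for all open indices in a single sweep.

> **Algorithm 2:** Filtering of the upper bounds of $\mathbf X$
>
> **Data:** $b=\overline S$; the value $\hat v$; the endpoints $p^0=p_0,p^1,\dots,p^K$ of the successive pieces of $\Gamma^+$.
> **Result:** $\overline X_i$ for all $i$.
>
> 1. Set $\overline X_i\leftarrow u_i$ for all $i$ with $u_i\le\hat v$, and set $r\leftarrow0$.
> 2. **For** each open $i$, by non-increasing $l_i$, **do**
>    - (a) **While** $r<K$ and $\Phi(p^{r+1},l_i)\le D$, set $r\leftarrow r+1$.
>    - (b) **If** $r=K$, set $v\leftarrow w^-$. **Otherwise** let $v$ be the cell of the level of the last point of the piece $[p^r,p^{r+1}]$ with $\Phi(\cdot,l_i)\le D$.
>    - (c) Set $\overline X_i\leftarrow\min\{u_i,\operatorname{searchCell}(i,v)\}$.

*Proof of Theorem 1* Algorithm 1 computes $\underline\Delta$ and $\overline S$, or detects failure, in $\mathcal O(n)$ time.

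In Algorithm 2, the inequality $\Phi(p^r,l_i)\le D$ holds whenever the treatment of an index $i$ begins. For the first index, this is Lemma 5(ii). For later ones it follows from Lemma 5(iii), because $l_i$ does not increase. Step (a) preserves the inequality.

After step (a), either $r=K$ or $\Phi(p^{r+1},l_i)>D$. In the first case $p_i$ is the end of the path and $\nu_i=w^-$. In the second, Lemma 5(ii) places $p_i$ on the piece $[p^r,p^{r+1}]$. In both cases step (b) gives $v\le\nu_i\le v+1$. Step (c) is then correct by Theorem 3 and (2).

The index $r$ never decreases and $K=\mathcal O(n)$, so step (a) takes $\mathcal O(n)$ time in total. On a piece, $\sigma$ is one of $a$, $n\nu$ and $b$. Also, $\max\{l_i,\nu\}$ equals $l_i$ throughout the piece or $\nu$ throughout the piece, because the path was cut at level $l_i$. Hence (3) is an integer polynomial in $\nu$ of degree at most two, and step (b) is one quadratic step. Step (c) takes constant time. All numerators and denominators are bounded by a fixed polynomial in $nM$.

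A second run on the negated variables gives $\underline S$ and every $\underline X_i$. The last assertion of the theorem follows from Theorem 2. □

*Example 3* We continue Example 2 with $b=19$ and $\hat v=8$. Since $u_1\le8$, we get $\overline X_1=3$. The path $\Gamma^+$ passes through $(3.5,10)$, $(10/3,10)$, $(19/3,19)$ and $(1,19)$.

On the middle leg, $\mathbf x^3(p)=(3,\nu,2\nu-3)$ and $\Phi(p,l_3)=6(\nu-3)^2$. This reaches $55$ at $\nu_3\approx6.03$. The call $\operatorname{searchCell}(3,6)$ considers $x_1=3$ and $x_2\in\{6,7\}$. It finds $(3,6,9)$, so $\overline X_3=9$.

**Corollary 1** *The filtering problem can be solved in $\mathcal O(n\log n)$ time, and in $\mathcal O(n)$ time if $w^+-w^-\le n^{\mathcal O(1)}$. This includes the fixed-mean constraint of [8].*

*Proof* Sort the bounds by merge sort or by radix sort, respectively, and apply Theorem 1. □

## 4 Sorting with Spread

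We now show that any exact filter can be used to sort. The instance is built without ordering the keys, and their ranks are read from the filtered upper bounds.

**Theorem 4** *Sorting $N$ integers of absolute value at most $M$ reduces, in $\mathcal O(N)$ time, to one instance of the filtering problem with a fixed sum and $n=3N+1$. The numbers in this instance are bounded by a fixed polynomial in $NM$.*

*Proof* Replace the $j$-th key by $N$ times its value plus $j$, and then add a common constant. We may thus assume that the keys $r_1,\dots,r_N$ are distinct and lie in $[B..2B-1]$, with $B=\mathcal O(NM)$. Define

$$A(y)=\sum_{j=1}^N\max\{0,y-r_j\}.$$

The rank of $r_j$ is $A(r_j+1)-A(r_j)$. It therefore suffices to compute $A(y)$ for the $2N$ *queries* $y=r_j$ and $y=r_j+1$. Each query lies in $[B..2B]$ and satisfies $0\le A(y)\le NB$.

*The instance.* Set

$$\varepsilon=40B,\qquad G=12\varepsilon N^2,\qquad H=BG,\qquad E=8H^2,\qquad \ell_y=\Big\lfloor\frac{4H^2}{Gy}\Big\rfloor-Gy .$$

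Since $H\le Gy\le2H$, we have $0\le\ell_y\le3H$. The variables are:

- one variable $Y\in[-3H..0]$;
- for each key, a variable $Z_j\in[-Gr_j-\varepsilon\,..\,-Gr_j]$;
- for each query, a variable $W_y\in[\ell_y..\ell_y+3H]$.

Let $\mathbf x^0$ assign $Y=0$, $Z_j=-Gr_j$ and $W_y=\ell_y$. We fix the sum to that of $\mathbf x^0$, and allow the sum of squares to exceed that of $\mathbf x^0$ by at most $E$.

*The cost of raising $W_y$.* Fix a query $y$. For $d\in[0..3H]$, let $C(d)$ be the least increase in the sum of squares over the integer vectors of the box that have the prescribed sum and $W_y=\ell_y+d$.

Starting from $\mathbf x^0$, the $W$ variables can only rise and the others can only fall. Every such move increases a square, so cancelling one unit of rise against one unit of fall lowers the cost. It follows that $C$ is increasing, and that the other $W$ variables do not move in an optimal vector.

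Let $\varepsilon N\le d\le3H$. Suppose each $Z_j$ falls by $z_j\in[0..\varepsilon]$, and put $z=\sum_{j=1}^Nz_j$. Then $Y$ falls by $d-z$, which its domain always permits. The increase in the sum of squares is

$$2\ell_yd+2d^2-2\sum_{j=1}^Nz_j(d-Gr_j)+z^2+\sum_{j=1}^Nz_j^2 .$$

The last two terms total between $0$ and $2\varepsilon^2N^2$. The rest is minimized by taking $z_j=\varepsilon$ when $d>Gr_j$, and $z_j=0$ otherwise. Hence

$$C(d)=2\ell_yd+2d^2-2\varepsilon G\,A(d/G)+\eta,\qquad 0\le\eta\le2\varepsilon^2N^2. \tag{5}$$

Now write $d=Gy+\delta$ with $|\delta|\le\varepsilon N$. Such a $d$ lies in $[\varepsilon N,3H]$, because $H\ge12\varepsilon N$. Put $\lambda=2\ell_y+4Gy$, so that $4H\le\lambda\le14H$. We have

$$2\ell_yd+2d^2=2Gy(\ell_y+Gy)+\lambda\delta+2\delta^2,$$

$$E-4H\le2Gy(\ell_y+Gy)\le E,\qquad G\,|A(d/G)-A(y)|\le N|\delta| .$$

Substituting in (5), and using $H=\varepsilon G/40$, gives

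$$\Big|\,C(Gy+\delta)-E-\big(\lambda\delta-2\varepsilon G\,A(y)\big)\Big|\ \le\ 4H+6\varepsilon^2N^2\ =\ 0.6\,\varepsilon G. \tag{6}$$

*Reading the answer.* We have $0\le2\varepsilon G\,A(y)\le2\varepsilon NH$ and $\lambda\varepsilon N\ge4\varepsilon NH$. Since $NH\ge G$, inequality (6) shows that

$$C(Gy-\varepsilon N)<E<C(Gy+\varepsilon N).$$

The filtered upper bound of $W_y$ is therefore $\ell_y+Gy+\delta^*$, where $-\varepsilon N\le\delta^*<\varepsilon N$ and

$$C(Gy+\delta^*)\le E<C(Gy+\delta^*+1).$$

Applying (6) at $\delta^*$ and at $\delta^*+1$ yields

$$\big|\lambda\delta^*-2\varepsilon G\,A(y)\big|\le0.6\,\varepsilon G+\lambda\le0.95\,\varepsilon G .$$

Thus $A(y)$ is the integer nearest to $\lambda\delta^*/(2\varepsilon G)$. Building the instance and recovering all the ranks take $\mathcal O(N)$ operations. □

**Corollary 2** *In the model of Section 2, the following three problems reduce to one another in linear time, with a constant-factor change in the number and bit length of the inputs, apart from an additive $\mathcal O(\log n)$ bits: sorting integers, filtering with a fixed mean, and filtering with a variable mean.*

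*Proof* Combine Theorems 1 and 4. □

This is an equivalence, not an unconditional $\Omega(n\log n)$ bound. Any faster integer sorting algorithm gives a faster filter, and conversely.

## 5 Conclusion

Integer bound-consistency for `spread` requires one sort and linear additional time, whether the mean is fixed or variable, and the problem is as hard as sorting. On interval domains, the resulting filter removes every unsupported value of the $X_i$. The results concern an upper bound on the variance and do not exploit holes in the domains. The algorithm has not been evaluated experimentally. A natural next step is to implement it and to equip it with explanations, as was done in [1] for the lower bound of the variance.
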